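\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\newpar}{\par\vspace{0.3cm}\noindent}

\begin{document}

\noindent{\LARGE\bf Direct genetic effects from matched\\[4pt]
case-control data: a proof by symmetry}

\vspace{0.7cm}

\noindent{\small A genetic marker may influence a disease both through an
intermediate phenotype and by other routes. Berzuini, Vansteelandt, Foco,
Pastorino and Bernardinelli proposed an estimating equation for the
\emph{direct} part of this influence in a matched case-control study. Their
main result is that the equation is approximately unbiased when the disease
is rare. We prove this in two displayed lines. The first is the usual
sequential G-estimation argument. The second interchanges two individuals of
the same matching stratum. Neither involves an approximation, so we obtain
the exact mean of the estimating function at any disease frequency. The marker
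is allowed to affect the confounders of the mediator. In that case the
original model can be read in a way that makes the result false, because its
parameter is then not the direct effect. We give a counterexample to that
reading and prove the result for the direct effect itself.}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

When a variant is associated with a disease and also with one of its risk
factors, one would like to know whether the variant would still matter if the
risk factor were held fixed. Regression need not answer this question.
Confounders of the risk factor may themselves respond to the variant, and
then both adjusting for them and ignoring them can cause bias.

\newpar G-estimation, due to Robins~\cite{Robins} and reviewed in~\cite{VJ},
avoids the difficulty by removing the effects of the exposures from the
outcome one after another. Vansteelandt~\cite{V} applied it to direct effects
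in cohort and unmatched case-control studies. Berzuini \emph{et al.}~\cite{B}
extended it to matched pairs, and theirs is the only proof of that extension
known to us. It transforms the model in several stages, extracts a mean
independence property, evaluates a moment for the case and another for the
control, and compares the two under a rare disease approximation. In related
work, Bowden and Vansteelandt~\cite{BV} fit multiplicative structural models
to case-control data with an instrumental variable, and Penning de Vries and
Groenwold~\cite{PG} identify effects of a binary exposure from discordant
matched pairs.

\newpar The proof given here treats the pair as a whole and evaluates neither
moment. A suitably weighted case behaves like a random member of its stratum.
A random member is either a case or a control, and the difference between two
controls has mean zero by symmetry. Sections 3--5 give the assumptions and the
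statement. Appendix 1 reads the assumptions off a causal diagram, and
Appendix 2 contains the proof.

\section{Motivating study}

The application in~\cite{B} asks whether a variant $X$ of the FTO gene affects
early myocardial infarction, $Y$, other than through body mass, $M$. Cases and
controls were matched on a set $W$ of demographic variables. Exercise and
drinking, $Z$, confound the relation between $M$ and $Y$. They may be affected
by $X$, and may share unobserved causes with $Y$. Both possibilities are
allowed below.

\section{Controlled direct effects}

In general, let $Y$ be a binary outcome and $X$ an exposure, not necessarily
discrete. As in~\cite{B}, let $M$ be a set of variables lying on causal paths
from $X$ to $Y$. We use Dawid's intervention indicators $\sigma_X$ and
$\sigma_M$~\cite{Dawid}. Write $E$ for expectation in the undisturbed
population, $E_x$ for expectation when $X$ is set to $x$, and $E_{xm}$ when
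$M$ is also set to $m$. The corresponding distributions are $P$, $P_x$ and
$P_{xm}$.

\newpar Given covariates $W$ unaffected by $X$, the direct effect of changing
$X$ from $0$ to $x$, with $M$ controlled at $0$, is the relative risk
$E_{x0}(Y\mid W)/E_{00}(Y\mid W)$. We put
\[
r(W)=E_{00}(Y\mid W),\qquad p(W)=P(Y=1\mid W).
\]
Throughout, $0<p(W)<1$, the expectations written down are finite, and
assumed equalities between conditional means hold at all values of the
conditioning variables that occur.

\section{Estimation from random population samples}

The conditions of~\cite{B}, which follow Didelez \emph{et al.}~\cite{DDG},
are that the causal diagram satisfies, for two sets $W$ and $Z$ of observed
variables,
\begin{align}
W&\indep\sigma_X, \label{c1}\\
Z&\indep\sigma_M, \label{c2}\\
Y&\indep\sigma_X\mid(X,W), \label{c3}\\
Y&\indep\sigma_M\mid(X,M,Z,W). \label{c4}
\end{align}
The effects are taken to be multiplicative, with $\gamma$ the effect of the
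mediator and $\psi$ the direct effect:
\begin{align}
E_{xm}(Y\mid W,Z)&=e^{\gamma m}\,E_{x0}(Y\mid W,Z), \label{med}\\
E_{x0}(Y\mid W)&=e^{\psi x}\,E_{00}(Y\mid W). \label{dir}
\end{align}
If $M$ is a vector, $\gamma m$ is an inner product. Define the weight
$V=\exp(-\psi X-\gamma M)$. The first line of the proof in Appendix 2 shows
that
\begin{equation}
E(YV\mid X,W)=r(W). \label{flat}
\end{equation}
The right side is free of $X$, which is the basis for G-estimation in a
random sample~\cite{Robins,V}.

\newpar In~\cite{B} the two effects are specified by the single formula
\begin{equation}
E_{xm}(Y\mid W,Z)=e^{\psi x+\gamma m}\,E_{00}(Y\mid W,Z), \label{printed}
\end{equation}
together with the statement that $\psi$ encodes the direct effect. Comparing
\eqref{printed} with its instance $m=0$ gives \eqref{med}, and the statement
about $\psi$ is \eqref{dir}. In two situations \eqref{dir} also follows from
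\eqref{printed}, by averaging over $Z$:
\begin{itemize}
\item when $X$ does not affect $Z$, since $(W,Z)$ then has the same
distribution in every regime;
\item for arbitrary $Z$, when both sides of \eqref{printed} are understood to
describe the same individuals. In potential outcome notation this means
$E(Y_{xm}\mid W,Z_x)=e^{\psi x+\gamma m}E(Y_{00}\mid W,Z_x)$.
\end{itemize}
Read literally, however, each side of \eqref{printed} conditions on the value
of $Z$ in its own regime. If $X$ affects $Z$, the two sides then describe
different individuals, and \eqref{dir} does not follow. Example 1 below shows
that it cannot be dropped.

\section{Estimation from matched case-control studies}

Consider one pair matched on $W$. Superscripts $(1)$ and $(0)$ mark the case
and the control, and $E^*$ is expectation over sampled pairs. The design is
the usual one, which is also the one used in the proof in~\cite{B}: given
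$W$, the case and the control are independent draws from
\begin{equation}
P(\,\cdot\mid W,Y=1)\quad\text{and}\quad P(\,\cdot\mid W,Y=0). \label{design}
\end{equation}
The strata may be sampled in any proportions. Put
\[
D=X^{(1)}-X^{(0)},\qquad \Delta(W)=E^*(D\mid W).
\]
The main result of~\cite{B} is that $E^*(DV^{(1)})\approx0$ for a rare
disease. We prove it in the following exact form.

\newpar\textbf{Theorem.} \emph{Under conditions \eqref{c1}--\eqref{c4}, model
\eqref{med}--\eqref{dir} and design \eqref{design},}
\begin{equation}
E^*\Big\{(X^{(1)}-X^{(0)})\,e^{-\psi X^{(1)}-\gamma M^{(1)}}\Big\}
=E^*\big\{p(W)\,\Delta(W)\,V^{(1)}\big\}. \label{main}
\end{equation}
\emph{In particular, if $p(W)\le\varepsilon$ and $|\Delta(W)|\le L$, then}
\begin{equation}
\big|E^*(DV^{(1)})\big|\le\varepsilon L\,E^*(V^{(1)}). \label{bound}
\end{equation}

\newpar One may take $L=1$ for a binary marker and $L=2$ for an allele count.
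The factor $E^*(V^{(1)})$ is just the scale of the weights. For any $X$,
bounded or not,
\[
p(W)\Delta(W)=E(X\mid W)-E(X\mid W,Y=0),
\]
which is precisely the difference that the rare disease assumption
of~\cite{B} declares negligible. Two examples explain the form of the
hypotheses.

{\small
\begin{description}
\item[\rm EXAMPLE 1:] \emph{the literal reading of \eqref{printed} does not
suffice.} Let $W$ be empty and take the complete diagram on $X,Z,M,Y$, in this
order, which satisfies \eqref{c1}--\eqref{c4}. Let $X$ be a fair coin, let $Z$
equal $X$ with probability $3/4$ and $1-X$ otherwise, and let $M$ be an
independent coin. For $0<\varepsilon<1/3$ put
$P(Y=1\mid X,Z,M)=\varepsilon(1+2Z)$. Then \eqref{printed} holds literally
with $\psi=\gamma=0$, so that $V=1$. The risks at $X=0$ and $X=1$ are
$3\varepsilon/2$ and $5\varepsilon/2$. Hence $E^*(X^{(1)})=5/8$, while
$E^*(X^{(0)})\to1/2$ as $\varepsilon\to0$, and $E^*(DV^{(1)})\to1/8$. The true
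log direct effect is $\psi=\log(5/3)$, and the theorem applies to that value.
The argument of~\cite{B} fails here because it obtains mean independence given
$(W,Z)$ and then uses it given $W$ alone.

\item[\rm EXAMPLE 2:] \emph{collapsibility does not replace
\eqref{design}.} With $S$ indicating selection into the study, \cite{B} also
lists the condition $X\indep S\mid(Y,M,W)$. We do not need it in addition to
\eqref{design}, and alone it is too weak. Let $W$ and $Z$ be empty, let $X$ be
a fair coin, and let $M$ equal $X$ with probability $3/4$ and $1-X$ otherwise.
Let $Y$ be generated independently of both, so that $\psi=\gamma=0$. Sample
controls at random, but recruit cases with $M=1$ at three times the rate of
cases with $M=0$. The condition holds, yet $E^*(DV^{(1)})=5/8-1/2$, however
rare the disease.
\end{description}}

\section{Back to the motivating study}

The analysis in~\cite{B} codes the FTO genotype as a binary variable. Under
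the assumptions of the theorem, \eqref{bound} therefore says that the mean of
the estimating function, divided by the mean weight, is no larger in absolute
value than the highest risk of early infarction in a demographic stratum.
Design \eqref{design} requires recruitment to be unrelated to exercise and
drinking, given disease status and the matching variables. The theorem makes
no claim about recruitment that depends on them, as Figure 2 of~\cite{B}
would permit.

\section{Discussion}

The causal assumptions enter the proof only through \eqref{flat}. That
identity is standard~\cite{Robins,V,VJ}, and we rederive it to keep the proof
complete. The estimating function is due to Berzuini \emph{et al.} The
contribution of this note is the one-line passage from \eqref{flat} to matched
pairs, with its exact remainder, and the clarification of the hypotheses. The
cancellation behind that line is akin to the classical disappearance of
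concordant pairs from a matched analysis~\cite[Chapter 5]{BD}.

\newpar Like the original result, the theorem concerns the estimating function
at the true $\psi$ and $\gamma$. The preliminary estimation of $\gamma$ by
conditional logistic regression, and the sandwich variance of the resulting
estimator, are separate matters, for which we refer to~\cite{B}.

\section*{Appendix 1: Causal diagrams}

A path in a directed acyclic graph is \emph{open} given a set $C$ if none of
its non-colliders is in $C$ and each of its colliders is in $C$ or has a
descendant there. Sets joined by no open path are \emph{$d$-separated} given
$C$, and are then conditionally independent given $C$ in every distribution
that factorizes over the graph~\cite{LDLL}. Independence from an intervention
indicator means that the conditional distribution is the same in each of its
regimes~\cite{Dawid}. As in~\cite{B}, conditions \eqref{c1}--\eqref{c4} are
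checked as $d$-separations. The indicators have no parents, so holding one of
them fixed opens no path. The conditions thus give three invariances.

\begin{description}
\item[\rm(a)] \emph{The law of $(M,Y)$ given $X=x$ and $W$ under $P$ is its
law given $W$ under $P_x$.} By \eqref{c3}, it is enough to exclude an open
path, given $(X,W)$, from $\sigma_X$ to a member of $M$. That member has a
directed path to $Y$ made of proper descendants of $X$, which avoids $W$ by
\eqref{c1}. Following the first path until it meets the second, and then the
second, would give an open path from $\sigma_X$ to $Y$, contrary to
\eqref{c3}.

\item[\rm(b)] $E_x(Y\mid M=m,Z,W)=E_{xm}(Y\mid Z,W)$. This is \eqref{c4} with
$\sigma_X=x$.

\item[\rm(c)] \emph{The law of $(W,Z)$ is the same under $P_x$ and $P_{x0}$.}
By \eqref{c1} and \eqref{c2}, neither set contains a descendant of $M$.
\end{description}

\section*{Appendix 2: Proof of the theorem}

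Fix a stratum $W=w$ and omit it from the notation. Using in turn (a), then (b)
with \eqref{med}, then (c), then \eqref{dir},
\begin{equation}
E(Ye^{-\gamma M}\mid X=x)=E_x(Ye^{-\gamma M})
=E_x\{E_{x0}(Y\mid Z)\}=E_{x0}(Y)=e^{\psi x}r. \label{one}
\end{equation}
Thus $E(YV\mid X)=r$, which is \eqref{flat}.

\newpar Now draw a second individual $(X',Y')$ independently from the same
stratum of the population. Then
\begin{equation}
\begin{split}
E\{(X-X')\,VY(1-Y')\}&=r\,E\{(X-X')(1-Y')\}\\
&=r\,E\{(X-X')\,Y(1-Y')\}.
\end{split}\label{two}
\end{equation}
The first equality is \eqref{flat}, after conditioning on $(X,X',Y')$. The
second holds because $(X-X')(1-Y)(1-Y')$ changes sign when the two individuals
are interchanged, and so has mean zero.

\newpar By \eqref{design}, a matched pair is distributed as these two
individuals given $Y(1-Y')=1$. Dividing \eqref{two} by the probability
$p(1-p)$ of this event gives $E^*(DV^{(1)})=r\Delta$. Since
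$r=E(YV)=p\,E^*(V^{(1)})$, this is \eqref{main} within the stratum. Averaging
over strata gives \eqref{main}, and \eqref{bound} follows because $V>0$.
\hfill$\square$

\newpar\emph{Remark.} The same two lines show exactly what holds under the
literal reading of \eqref{printed}, without \eqref{dir}. The first three
equalities in \eqref{one} give $E(YV\mid X)=h(X)$, where
$h(x)=e^{-\psi x}E_{x0}(Y)$. With $E\{h(X)\}$ in place of $r$, the right sides
of \eqref{two} gain the term $(1-p)\,\mathrm{Cov}\{X,h(X)\}$. Within a stratum,
therefore,
\[
E^*(DV^{(1)})=p\,\Delta\,E^*(V^{(1)})+\mathrm{Cov}\{X,h(X)\}/p .
\]
The last term is unchanged when all risks are scaled down by a common factor,
so rarity does not remove it. It is the $1/8$ of Example 1. For a
non-degenerate $X\in\{0,1\}$ it vanishes if and only if \eqref{dir} holds in
that stratum.

\end{document}
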